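# Can informative labels be corrected without self-masking? A smoothness threshold and minimax rates for the missing-data mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-supervised methods for informative labels commonly assume that the probability of being labeled depends on the class alone. We let it be an unknown function of the class and of all the features, with no shadow variable and no parametric model. On $[0,1]^d$, suppose that this mechanism is $\beta$-Hölder, that the feature density is $\alpha$-Hölder, and that both are bounded away from zero. Suppose also that the class posterior has exactly the non-integer regularity $\alpha$, in a sense that holds almost surely after a small random perturbation. We prove that the mechanism can be estimated consistently over this class if and only if $\beta>\alpha$, and we find the minimax rate. We also find the minimax rates for estimating a risk (if moreover $\beta>d/2$) and for testing whether the labels are missing at random (if moreover $\beta>d/4$). One formula gives the three rates, and one algorithm, tuned with $\alpha$ and $\beta$, attains them. Finally, on a compact Euclidean support without isolated points, an arbitrarily small nondegenerate Gaussian perturbation of continuous logits almost surely makes the class of all ReLU-network mechanisms identifiable.

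## 1 Introduction

In many classification problems features are cheap, labels are expensive, and somebody chooses which examples to label. When that choice depends on the label itself, the labels are called informative, or missing not at random (MNAR; Rubin, 1976), and standard semi-supervised learning (SSL) is biased. Sportisse et al. (2023) proposed to estimate the labeling mechanism, to use it to debias any SSL objective, and to test whether labels are informative. They work under *self-masking*: the probability of being labeled depends only on the class.

Annotators, however, look at the features. As Sportisse et al. point out, self-masking fails if the labeled and unlabeled radiographs of sick patients differ in resolution. The assumption also limits their test, which compares labels missing completely at random (MCAR) with self-masked labels. A mechanism that depends only on the features, that is, missing at random (MAR), is in general covered by neither hypothesis. Deciding whether labels are informative means separating MAR from MNAR. This needs some assumption, since every MNAR model has a MAR counterpart with the same observed law (Molenberghs et al., 2008).

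The literature mainly offers two kinds of assumption. The first is a *shadow variable*, a feature that predicts the label but is excluded from the mechanism (d'Haultfœuille, 2010; Miao et al., 2015; Li et al., 2023). Self-masking, like label shift (Garg et al., 2020), excludes all the features. Even one such feature can be hard to find, and Bücker (2026) reports two applications with no usable one. The second kind is a parametric model for the outcome (Miao et al., 2016) or for the mechanism (Morikawa and Kim, 2021).

We show that both can be replaced by a comparison of complexities. If the class posterior has fine variations that the mechanism cannot follow, these variations do the work of a shadow variable. A related principle is used against spatial confounding (Paciorek, 2010; Datta and Stein, 2025), and we compare the two in Section 4.4.

Our contributions are the following.

- For posteriors with Gaussian perturbations, we prove identification of any class of mechanisms whose entropy is small relative to the small-ball exponent of the perturbation. This covers ReLU networks of all sizes at once (Section 2.2).
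- Under the smoothness and roughness assumptions A1–A2, we prove that the mechanism is identified exactly when $\beta>\alpha$ (Theorem 4.1).
- Under the same assumptions and for $\beta>\alpha$, we determine up to constants the minimax rates for the mechanism, for the risk when $\beta>d/2$, and for testing MAR when $\beta>d/4$ (Theorems 4.2 and 4.3).

To our knowledge, these are the first minimax rates for MNAR labels with a nonparametric mechanism, a nonparametric posterior and no exclusion restriction.

## 2 Informative labels without self-masking

### 2.1 The balance equation

Let $(x_i,y_i,r_i)_{i\le n}$ be i.i.d., with $y_i\in\{1,\dots,K\}$, $K\ge2$, and $r_i\in\{0,1\}$. We always observe $(x_i,r_i)$, and we observe $y_i$ only if $r_i=1$. Let $f$ be the density of $x$, and set

$$\eta_k(x)=\mathbb P(y=k\mid x),\quad \phi_k(x)=\mathbb P(r=1\mid x,y=k),\quad w_k=1/\phi_k,\quad g_k=f\eta_k\phi_k .$$

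We call $\eta$ the posterior, $\phi$ the mechanism and $w$ the weights. Self-masking means that $\phi$ does not depend on $x$.

The observed law is equivalent to the pair $(f,g)$, and the weights satisfy the *balance equation*

$$w\cdot g=f,\qquad\text{that is,}\qquad \mathbb E[r\,w_y(x)\mid x]=1. \tag{1}$$

Conversely, any solution $w'\ge1$ of (1) gives a model with the same observed law, with posterior $\eta'_k=w'_kg_k/f$. Identification of the joint distribution is therefore uniqueness in (1), as in d'Haultfœuille (2010) and Morikawa and Kim (2021). At each $x$ there is one equation for $K$ unknowns.

We write $e_1,\dots,e_K$ for the canonical basis of $\mathbb R^K$, $\mathbf 1$ for their sum, $|\cdot|$ for the Euclidean norm, and $\Pi$ for the orthogonal projection onto $\mathbf 1^\perp$.

### 2.2 Identification for generic posteriors

In this subsection $x$ has any law $\mu$ with compact support $\mathcal X\subset\mathbb R^d$, and

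$$\eta=\operatorname{softmax}(F+\nu Z),\qquad 0<\nu\le1 .$$

Here $F$ is a fixed continuous function, and $Z_1,\dots,Z_K$ are independent copies of a centered continuous Gaussian field. For an open ball $U$ of $\mathcal X$, let

$$S_U(\varepsilon)=-\log\mathbb P\big(\sup\nolimits_U|Z_1|\le\varepsilon\big).$$

Let $\mathcal W$ be a class of continuous weights $\mathcal X\to[1,\infty)^K$. Assume that for each $\varepsilon>0$ it contains an $\varepsilon$-net for the supremum norm, of finite size $N(\varepsilon)$.

**Theorem 2.1 (Generic identification).** *Assume that $S_U(C\varepsilon)-2\log N(\varepsilon)\to\infty$ as $\varepsilon\to0$, for every ball $U$ and every $C>0$. Then almost surely, whichever $w\in\mathcal W$ masks the labels, $w$ is the only solution of (1) in $\mathcal W$.*

In particular, the mechanism may be chosen with knowledge of $\eta$.

**Corollary 2.2 (Neural mechanisms).** *Assume that $\mathcal X$ has no isolated point, and that $Z_1$ has a nonsingular covariance matrix on every finite set of distinct points. Then the conclusion of Theorem 2.1 holds for the class of all mechanisms given by a ReLU network, of any size, with $K$ sigmoid outputs.*

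The squared-exponential kernel qualifies, so $\eta$ may be very smooth here. There is also a quantitative version in which the dimension does not appear.

**Proposition 2.3 (Stability).** *Assume that $F$ and the weights in $\mathcal W$ are bounded by $L$, that $\operatorname{Var}Z_1(x)=1$ for all $x$, and that the covariance operator of $Z_1$ on $L^2(\mu)$ has norm at most $1/R$. With probability at least $1-\delta$, for every true $w\in\mathcal W$ and every $w'\in\mathcal W$,*

$$\|w'-w\|_{L^2(\mu)}\le \frac C\nu\big\|\mathbb E[r\,w'_y(x)\mid x]-1\big\|_{L^2(\mu)}+C\sqrt{\frac{\log N(\nu/\sqrt R)+\log(2/\delta)}{R}},$$

*where $C$ depends only on $K$ and $L$.*

Thus approximate solutions of (1) are close to the truth once the effective rank $R$ of the perturbation is large compared with the entropy of the mechanisms. The proofs, in Appendix A, set covering numbers against randomness, in the manner of Sauer et al. (1991).

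### 2.3 Smooth mechanisms and rough posteriors

From now on $x\in[0,1]^d$, densities are with respect to Lebesgue measure, and $\|\cdot\|$ is the $L^2$ norm. The Hölder norm $\|\cdot\|_{C^s}$ is the largest supremum norm of the derivatives of order at most $\lceil s\rceil-1$, plus the largest Hölder seminorm, of exponent $s+1-\lceil s\rceil$, of those of top order. For vectors we take the maximum over coordinates.

Some roughness of $\eta$ is necessary for identification among Hölder mechanisms.

**Proposition 2.4 (Roughness is necessary).** *Let $f$ and $\eta$ be continuous and positive, and let $w\in C^\beta$ with $w>1$. If $\eta$ is $C^\beta$ on some ball, then (1) has another $C^\beta$ solution $w'\ge1$, with different class proportions. If $K=2$ and $\eta$ is $C^\beta$ on no ball, then $w$ is the only $C^\beta$ solution.*

To obtain rates we quantify roughness. Fix a non-integer $\alpha>0$ and any $\beta>0$, and let $m=\lceil\max(\alpha,\beta)\rceil$. Take a tensor Daubechies wavelet $\psi$ of class $C^m$ that is orthogonal to all polynomials of degree at most $2dm$ (Daubechies, 1992). After an integer translation and a dyadic dilation, it is supported in $[0,1]^d$ and $\|\psi\|=1$.

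For a dyadic cube $Q$ with corner $x_Q$ and side $h_Q$, put

$$\psi_Q(x)=\psi\Big(\frac{x-x_Q}{h_Q}\Big),\qquad c_Q(u)=h_Q^{-\alpha-d}\int u\,\psi_Q .$$

The functions $\psi_Q$ are mutually orthogonal. Let $\mathcal D_j$ be the set of dyadic cubes of side $2^{-j}$. We denote by $\mathcal P$ the class of models satisfying the following assumptions, for given constants $L$, $\kappa>0$ and $j_0$.

**A1. (Smoothness)** $f\ge1/L$, and $\|f\|_{C^\alpha}$, $\|\eta\|_{C^\alpha}$, $\|w\|_{C^\beta}$ are at most $L$.

**A2. (Roughness)** For all $j\ge j_0$, all $V\in\mathcal D_{j-\lfloor\sqrt j\rfloor}$ and all $z\in\mathbb R^K$,

$$\operatorname*{avg}_{Q\in\mathcal D_j,\ Q\subset V}\big(z\cdot c_Q(\eta)\big)^2\ge\kappa|\Pi z|^2 .$$

Assumption A2 says that no contrast between classes is anywhere smoother than $\alpha$. It is a local form of the self-similarity conditions used for adaptive confidence bands (Giné and Nickl, 2010), and it is typical in the following sense.

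**Proposition 2.5 (Roughness is generic).** *Let $\eta^0\in C^\alpha$ be a positive posterior, and let the $\zeta_Q$ be independent and uniform on $\{\pm(e_k-e_K):k<K\}$. For all small $\nu>0$,*

$$\eta=\eta^0+\nu\sum_Qh_Q^\alpha\psi_Q\zeta_Q$$

*is a posterior with $\|\eta-\eta^0\|_{C^\alpha}\le C\nu$. Almost surely it satisfies A2 with $\kappa=\nu^2/K$ and some finite $j_0$.*

## 3 Debiasing SSL algorithms

Let $\ell_\ell(x,y)$ be the supervised loss of a fixed classifier, with risk $\mathcal R=\mathbb E\,\ell_\ell(x,y)$. Let $\ell_u(x)$ be an unsupervised loss with coefficient $\lambda$. Given weights $\hat w$ fitted on independent data, we use the objective of Sportisse et al. (2023), with weights that now depend on $x$:

$$\hat{\mathcal R}=\operatorname*{avg}_i\Big[r_i\hat w_{y_i}(x_i)\,\ell_\ell(x_i,y_i)-\lambda\big(r_i\hat w_{y_i}(x_i)-1\big)\ell_u(x_i)\Big].$$

By (1),

$$\mathbb E[\hat{\mathcal R}\mid\hat w]-\mathcal R=\sum_k\int(\hat w_k-w_k)\,g_k\,\big(\ell_\ell(\cdot,k)-\lambda\ell_u\big). \tag{2}$$

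Under A1, the remaining bias is therefore at most $C\|\hat w-w\|$, simultaneously for all losses with $|\ell_\ell|,|\lambda\ell_u|\le1$. For one given loss we will do better, because local errors in $\hat w$ cancel in (2).

## 4 Estimating a feature-dependent mechanism

### 4.1 Local moment estimator

Assume $\beta>\alpha$ and fix a target accuracy $\Delta$. Let $h$ and $H$ be the largest powers of $1/2$ such that

$$h\le\Delta^{1/(\beta-\alpha)},\qquad H\le\Delta^{1/\beta}.$$

Dyadic cubes of side $H$ are called *windows*, and those of side $h$ are called *cells*. On a window, $w$ is within $O(\Delta)$ of a polynomial. On a cell, its distance $O(h^\beta)$ to a polynomial is smaller by a factor $\Delta$ than the fluctuations $h^\alpha$ of $\eta$.

On a window $W$, write the $\mathbb R^K$-valued polynomials of degree less than $m$ as $v_\theta(x)=\Phi(x)\theta$. The basis $\Phi$ is rescaled from a fixed orthonormal basis on the unit cube, so that $|v_\theta|^2$ has mean $|\theta|^2$ on $W$. Let $\Phi_k$ be the $k$-th row of $\Phi$. For each cell $Q\subset W$, define

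$$\chi_Q=h^{-d}\begin{pmatrix}h^{-\alpha}\psi_Q\\ \mathbb 1_Q\end{pmatrix},\qquad A_Q=\mathbb E\big[\chi_Q(x)\,r\,\Phi_y(x)\big],\qquad b_Q=\mathbb E\,\chi_Q(x).$$

By (1),

$$A_Q\theta-b_Q=\int\chi_Q\,(v_\theta-w)\cdot g. \tag{3}$$

We minimize $\operatorname{avg}_{Q\subset W}|A_Q\theta-b_Q|^2$ by stochastic gradient descent. A single $A_Q$ may be too noisy to estimate, so each gradient uses two independent batches, as in split-sample instrumental variables (Angrist and Krueger, 1995).

**Algorithm 1 (Local moment estimator).**

*Input:* the sample, the accuracy $\Delta$, and a small constant step size $\gamma$ depending on $\mathcal P$.

1. Set $T=\lceil\log^2n\rceil$, and $\theta_0=0$ in each window.
2. For $l=1,\dots,T$:
   - Take two fresh batches, with independent Poisson sizes of mean $n_l=n/(8(T+1-l)^2)$. If the sample runs out, stop with $\hat w=\hat\phi=\mathbf 1$.
   - Replace $\mathbb E$ by $n_l^{-1}$ times the sum over a batch. This gives $\hat A_Q$ from the first batch and $\hat A'_Q,\hat b'_Q$ from the second.
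   - In each window, set $\theta_l=\theta_{l-1}-\gamma\operatorname{avg}_{Q\subset W}\hat A_Q^\top(\hat A'_Q\theta_{l-1}-\hat b'_Q)$.

*Output:* $\hat w=v_{\theta_T}$ on each window, and $\hat\phi_k=1/\max(\hat w_k,1)$.

### 4.2 Theoretical results

In the next three theorems we assume $L\ge3$, $\kappa\le\kappa_*$ and $j_0\ge j_*$, where $\kappa_*>0$ and $j_*$ depend only on $(\alpha,\beta,d,K,\psi)$. These conditions ensure that $\mathcal P$ is rich enough, and only the negative statements use them.

**Theorem 4.1 (Threshold).** *If $\beta>\alpha$, then for every model in $\mathcal P$, $w$ is the only $C^\beta$ solution of (1). If $\beta\le\alpha$, then $\mathcal P$ contains an MCAR model and an MNAR model with the same observed law and different class proportions.*

For $\beta>\alpha$ and $a\in\{0,\frac12,1\}$, define

$$\Delta_a=n^{-1/q_a},\qquad q_a=\max\left\{\frac{2\beta}{\beta-\alpha}+\frac{ad}{\beta},\ \ \frac{\alpha+\beta+d/2}{\beta-\alpha}+\frac{ad}{2\beta}\right\}. \tag{4}$$

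**Theorem 4.2 (Minimax rates).** *Let $\beta>\alpha$. There are $c,C>0$, depending only on $\mathcal P$, such that the following holds for all large $n$.*

*(i) (Mechanism) Algorithm 1 with $\Delta=\Delta_1$ satisfies $\sup_{\mathcal P}\mathbb E\|\hat\phi-\phi\|^2\le C\Delta_1^2$, and the same bound holds for $\hat w-w$. Every estimator $\tilde\phi$ satisfies $\sup_{\mathcal P}\mathbb E\|\tilde\phi-\phi\|^2\ge c\Delta_1^2$.*

*(ii) (Risk) Assume also $\beta>d/2$. Run Algorithm 1 with $\Delta=\Delta_0$ on half of the sample, and compute $\hat{\mathcal R}$ on the other half. For all measurable losses with $|\ell_\ell|,|\lambda\ell_u|\le1$,*

$$\sup_{\mathcal P}\mathbb E(\hat{\mathcal R}-\mathcal R)^2\le C\Delta_0^2 .$$

*For $\ell_\ell=\mathbb 1_{\{y\ne1\}}$, every estimator $\tilde{\mathcal R}$ satisfies $\sup_{\mathcal P}\mathbb E(\tilde{\mathcal R}-\mathcal R)^2\ge c\Delta_0^2$.*

The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

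**Remark (Reading the rates).** The exponents $1/q_a$ tend to zero as $\beta\downarrow\alpha$. They tend to $1/2$, the parametric exponent of the self-masked model, as $\beta\to\infty$. The rate for the risk has an elbow at $\beta-\alpha=d/2$. For $d=1$, $\alpha=1/2$ and $\beta=2$, it is $n^{-3/8}$, while the mechanism is estimated at rate $n^{-6/19}$. All the rates deteriorate as the posterior becomes smoother.

### 4.3 Testing whether the labels are informative

We measure informativeness by $\mathcal I=\|\Pi w\|$. Under A2 no $\eta_k$ vanishes on a whole cube, so all classes have positive probability on a dense open set. Since $w$ is continuous, the labels are MAR if and only if $\mathcal I=0$.

Run Algorithm 1 with $\Delta=\Delta_{1/2}$ on each half of the sample, obtaining $\hat w$ and $\hat w'$. Reject MAR when

$$\int\Pi\hat w\cdot\Pi\hat w'>D^2\Delta^2/8. \tag{5}$$

**Theorem 4.3 (Optimal test).** *Let $\beta>\max(\alpha,d/4)$ and $\delta\in(0,1)$. There are $D,D'>0$ such that the following holds within $\mathcal P$ for all large $n$.*

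*(i) For $\mathcal I=0$ against $\mathcal I\ge D\Delta_{1/2}$, the two worst-case error probabilities of (5) sum to at most $\delta$.*

*(ii) For MCAR against $\mathcal I\ge D'\Delta_{1/2}$, the two worst-case error probabilities of any test sum to at least $1-\delta$.*

Enlarging the null hypothesis from MCAR to MAR thus costs only a constant factor.

**Remark (Low smoothness).** For every $\beta>\alpha$, the choice $\Delta=\Delta_1$ gives the upper bounds of Theorems 4.2(ii) and 4.3(i) with rate $\Delta_1$. The conditions involving $d/2$ and $d/4$ concern only the optimal rates.

### 4.4 Comparison with work on spatial confounding

In spatial regression, fine-scale variation of an exposure can separate its effect from that of an unobserved field (Paciorek, 2010; Guan et al., 2023). Datta and Stein (2025) give sharp conditions for a constant slope between Gaussian fields to be consistently estimable. Huang (2026) gives a minimax rate for a scalar effect in a spectral model.

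Equation (1) can be read as a regression of $f$ on $g$. Here, however, all $K$ coefficients are unknown functions, and the regressors are densities seen only through samples. The first feature produces the terms in $a$ in (4), and the second produces the second branch of the maximum. The use of two scales with second-order statistics follows Kennedy et al. (2024). The lower bounds use mixtures, in the tradition of Ingster and Suslina (2003) and Robins et al. (2009).

## 5 Conclusion

Under A1–A2 with $\beta>\alpha$, informative labels can be detected and corrected even though the mechanism depends on every feature. The smoothness of the mechanism remains a substantive assumption, since it is what rules out the MAR counterpart. We leave open adaptation to unknown $(\alpha,\beta)$, the optimal rate for the risk when $\beta\le d/2$, and the optimal rate for the test when $\beta\le d/4$. We have not evaluated the algorithm numerically.

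## Appendix A. Proofs of identification

Let $\mathcal V$ be the class of functions $v=(w'_k/w_k-1)_k$ with $w,w'\in\mathcal W$. It is uniformly bounded, and it contains a $C\varepsilon$-net $\mathcal V_\varepsilon$ of size at most $N(\varepsilon)^2$. If the true weights are $w$, then $\mathbb E[r\,w'_y(x)\mid x]-1=v\cdot\eta$.

**Proof of Theorem 2.1.** Suppose that $v\cdot\eta=0$ $\mu$-almost everywhere for some nonzero $v\in\mathcal V$. By continuity, this holds on all of $\mathcal X$. There are then a class $k$, a ball $U$ from a fixed countable base, and an integer $M$ such that $|v_k|\ge1/M$ on $U$ and $\|F+\nu Z\|_\infty\le M$. It suffices to show that this has probability zero for each fixed $(k,U,M)$.

On $U$ we have $Z_k=\Gamma_v$, where

$$\Gamma_v=\frac1\nu\Big[\log\Big(-\sum_{l\ne k}\frac{v_l}{v_k}e^{F_l+\nu Z_l}\Big)-F_k\Big],$$

and the argument of the logarithm is at least $e^{-M}$. Let $v'\in\mathcal V_\varepsilon$ approximate $v$. For small $\varepsilon$, the function $\Gamma_{v'}$ is well defined on $U$ and $\sup_U|Z_k-\Gamma_{v'}|\le C'\varepsilon$, with $C'$ deterministic and independent of $v$ and $\varepsilon$.

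For fixed $v'$, the function $\Gamma_{v'}$ is independent of $Z_k$. By Anderson's (1955) inequality, translating a symmetric convex set does not increase its centered Gaussian measure. A union bound over $v'$ therefore gives probability at most $N(\varepsilon)^2e^{-S_U(C'\varepsilon)}$, which tends to zero. ∎

**Proof of Corollary 2.2.** For every $q$, each ball contains $q$ distinct points, at which $Z_1$ has a bounded joint density. Hence $S_U(\varepsilon)/\log(1/\varepsilon)\to\infty$.

Let $\mathcal W_M$ correspond to the networks with at most $M$ parameters, each bounded by $M$. There are finitely many architectures, and in each of them $w$ is Lipschitz in the parameters, uniformly on $\mathcal X$. So $\log N(\varepsilon)=O(\log(1/\varepsilon))$, and Theorem 2.1 applies to every $\mathcal W_M$. Any two networks lie in a common $\mathcal W_M$, and there are countably many $M$. ∎

**Proof of Proposition 2.3.** Fix $v\in\mathcal V$ and let $Y_v=\|v\cdot\eta\|_{L^2(\mu)}$. At a given $x$, the event $\max_l|Z_l(x)|\le1$ has probability at least $c$, and on it the softmax denominator is bounded. Conditionally on this event the $Z_l(x)$ are still independent, so $\sum_lv_le^{F_l+\nu Z_l}$ has variance at least $c\nu^2|v(x)|^2$. Hence $\mathbb EY_v^2\ge c\nu^2\|v\|^2_{L^2(\mu)}$.

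Softmax is Lipschitz, so $Y_v$ is a $(C\nu/\sqrt R)$-Lipschitz function of the standard normal coefficients in the Karhunen–Loève expansion of $Z$. The Gaussian Poincaré and concentration inequalities (Boucheron et al., 2013) give, with probability at least $1-e^{-s^2/2}$,

$$Y_v\ge c\nu\|v\|_{L^2(\mu)}-C\nu(1+s)/\sqrt R .$$

Take $\varepsilon=\nu/\sqrt R$ and $s^2=2\log(N(\varepsilon)^2/\delta)$, and apply a union bound over $\mathcal V_\varepsilon$. Passing from the net to $\mathcal V$ changes both sides by $O(\varepsilon)$. Finally, $|w'-w|\le L|v|$. ∎

**Proof of Proposition 2.4.** Let $B\ge0$ be a nonzero smooth function supported in the ball, and put

$$w'=w+tB\,(e_1-\phi_1\eta_1w).$$

Then $w'\in C^\beta$ and $w'\cdot g=f$, and $w'\ge1$ for small $t>0$. The proportion of class 1 increases by $t\int B(1-\eta_1)g_1>0$.

Now let $K=2$, and let $w'\ne w$ be a $C^\beta$ solution. The function $v=(w'_k/w_k-1)_k$ is $C^\beta$, does not vanish on some ball, and satisfies $v_1\eta_1+v_2(1-\eta_1)=0$. On that ball $v_1\ne v_2$, since otherwise both would be zero. So $\eta_1=v_2/(v_2-v_1)$ is $C^\beta$ on a smaller ball. ∎

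## Appendix B. Proofs of the upper bounds

From here on, constants depend only on $\mathcal P$ unless stated otherwise, and $n$ is large.

### B.1 Wavelet coefficients

**Lemma B.1.** *Let $Q$ be a dyadic cube of side $h$, and let $u,u'$ have bounded $C^\alpha$ norms.*

*(a) If a function $e$ is within $\epsilon$ of a polynomial of degree less than $m$ on $Q$, then $|c_Q(eu)|\le C\|u\|_{C^\alpha}(\sup_Q|e|+h^{-\alpha}\epsilon)$. In particular, $|c_Q(u)|\le C\|u\|_{C^\alpha}$.*

*(b) $c_Q(uu')=u(x_Q)c_Q(u')+u'(x_Q)c_Q(u)+O(h^{\min(\alpha,1)})$.*

*(c) If all $|s_{Q'}|\le1$, then $\sum_{Q'}s_{Q'}h_{Q'}^\alpha\psi_{Q'}$ has $C^\alpha$ norm at most $C$. Its part with $h_{Q'}\le h$ is bounded by $Ch^\alpha$. If $\beta>\alpha$, its part with $h_{Q'}>h$ has $C^\beta$ norm at most $Ch^{\alpha-\beta}$.*

*Proof.* Let $P$ and $P'$ be the Taylor polynomials of $u$ and $u'$ at $x_Q$. Their remainders are $O(h^\alpha)$ on $Q$.

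(a) Let $P_e$ be the polynomial approximating $e$. Then $eu=P_eP+(e-P_e)P+e(u-P)$, and $c_Q(P_eP)=0$.

(b) By bilinearity we may assume $u(x_Q)=u'(x_Q)=0$. Then $uu'=PP'+(u-P)P'+u(u'-P')$, where $c_Q(PP')=0$ and both $u$ and $P'$ are $O(h^{\min(\alpha,1)})$ on $Q$.

(c) The terms with $Q'\in\mathcal D_j$ have essentially disjoint supports. Their sum $u_j$ has derivatives of order $i\le m$ bounded by $C2^{j(i-\alpha)}$, so $\|u_j\|_{C^\beta}\le C2^{j(\beta-\alpha)}$. Geometric summation gives the last two claims, and bounds the derivatives of the series up to order $i=\lfloor\alpha\rfloor$. At that order, increments are at most

$$C\sum_j2^{j(i-\alpha)}\min(1,2^j|x-x'|)\le C|x-x'|^{\alpha-i},$$

because $0<\alpha-i<1$. ∎

**Proof of Proposition 2.5.** The norm bound follows from Lemma B.1(c), and it implies that $\eta$ is a posterior for small $\nu$. By orthogonality, $c_Q(\eta)=c_Q(\eta^0)+\nu\zeta_Q$. These vectors are independent, bounded and orthogonal to $\mathbf 1$, and

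$$\mathbb E\big(z\cdot c_Q(\eta)\big)^2\ge\frac{\nu^2}{K-1}\sum_{k<K}(z_k-z_K)^2\ge\frac{\nu^2|\Pi z|^2}{K-1}.$$

Apply Hoeffding's inequality to each entry of $\operatorname{avg}_{Q\subset V}c_Q(\eta)c_Q(\eta)^\top$. The inequality in A2 then fails at level $j$ with probability at most $C2^{jd}\exp(-c2^{d\lfloor\sqrt j\rfloor})$, where $c$ depends on $\nu$ and $\eta^0$. This is summable, and the Borel–Cantelli lemma concludes. ∎

### B.2 The population problem

Assume $\beta>\alpha$. Fix a window $W$ and let $G=\operatorname{avg}_{Q\subset W}A_Q^\top A_Q$.

**Lemma B.2.** *For small $\Delta$, we have $c_0I\preceq G\preceq C_0I$ for constants $c_0,C_0>0$. The minimizer $\theta^\circ$ of $\operatorname{avg}_{Q\subset W}|A_Q\theta-b_Q|^2$ satisfies $\sup_W|v_{\theta^\circ}-w|\le C\Delta$.*

*Proof.* Let $|\theta|=1$, $v=v_\theta$ and $z=(v_k\phi_k)_k$. On $W$, the function $v$ is bounded and $(C/H)$-Lipschitz. Note that $h/H\asymp h^{\alpha/\beta}$. The $o(1)$ terms below are as $\Delta\to0$, uniformly in $\theta$, $W$ and the model.

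Apply Lemma B.1(a) with $e=v_k-v_k(x_Q)$ and $\epsilon=0$, then with $e=\phi_k-\phi_k(x_Q)$ and $\epsilon=Ch^\beta$. This gives $c_Q(v_kg_k)=z_k(x_Q)c_Q(f\eta_k)+o(1)$. By Lemma B.1(b),

$$A_Q\theta=\begin{pmatrix}f(x_Q)&c_Q(f)\\0&f(x_Q)\end{pmatrix}\begin{pmatrix}z(x_Q)\cdot c_Q(\eta)\\ z(x_Q)\cdot\eta(x_Q)\end{pmatrix}+o(1).$$

By A1, the triangular matrix and its inverse are bounded. In particular $A_Q$ is bounded, which gives $G\preceq C_0I$.

Write $h=2^{-j}$, and partition $W$ into cubes $V\in\mathcal D_{j-\lfloor\sqrt j\rfloor}$. Their side is $o(H)$, so $z$ and $\eta$ vary by $o(1)$ on each of them. By A2,

$$\operatorname*{avg}_{Q\subset V}|A_Q\theta|^2\ge c\Big(\kappa|\Pi z(x_V)|^2+\big(z(x_V)\cdot\eta(x_V)\big)^2\Big)-o(1).$$

Write $z=\Pi z+\bar z\mathbf 1$. Since $\eta$ is a probability vector, $|\bar z|\le|z\cdot\eta|+|\Pi z|$. The right-hand side is therefore at least $c|z(x_V)|^2-o(1)$. Now $|z|\ge|v|/L$ and $\operatorname{avg}_V|v(x_V)|^2=1+o(1)$. Averaging over $V$ gives $G\succeq c_0I$.

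For the second claim, let $v_{\theta^*}$ be the Taylor polynomial of $w$ at $x_W$. The error $v_{\theta^*}-w$ is $O(H^\beta)$ on $W$. On each cell it is within $Ch^\beta$ of a polynomial of degree less than $m$. By (3) and Lemma B.1(a),

$$|A_Q\theta^*-b_Q|\le C(H^\beta+h^{\beta-\alpha})\le C\Delta .$$

Hence $\theta^*-\theta^\circ=G^{-1}\operatorname{avg}_QA_Q^\top(A_Q\theta^*-b_Q)=O(\Delta)$. ∎

**Proof of Theorem 4.1 for $\beta>\alpha$.** The vector $\theta^\circ$ depends only on the observed law. The last paragraph of the proof above applies to any $C^\beta$ solution $w'$ of (1), with a constant depending on $\|w'\|_{C^\beta}$. Thus $\|w'-w\|_\infty=O(\Delta)$, and we let $\Delta\to0$. ∎

### B.3 The stochastic iteration

Put

$$J=(H/h)^d,\qquad\tau=\frac1{nh^{d+2\alpha}},\qquad\sigma^2=\frac{\tau+\tau^2}{J}.$$

Let $q'$ and $q''$ be the two entries of the maximum in (4). Substituting the values of $h$ and $H$ gives

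$$\sigma^2H^{(1-a)d}\Delta^{-2}\asymp(n\Delta^{q'})^{-1}+(n\Delta^{q''})^{-2}.$$

Therefore

$$\Delta=\Delta_a\quad\Longrightarrow\quad\sigma^2H^{(1-a)d}\asymp\Delta^2,\qquad\sigma^2\asymp\Delta^{2-(1-a)d/\beta}. \tag{6}$$

In particular, $\sigma$ is of the order of a negative power of $n$ when $\beta>(1-a)d/2$.

The batches have total mean size less than $n/2$. The sample thus runs out with probability at most $e^{-cn}$, and the output is then bounded. At an additive cost $Ce^{-cn}$ in each error bound, we may analyze the algorithm with an unlimited supply of data.

**Lemma B.3.** *Let $\Delta=\Delta_a$, $\beta>(1-a)d/2$ and $\gamma=1/(2C_0)$. With unlimited data,*

$$\|\mathbb E\hat w-w\|\le C\Delta,\qquad\mathbb E\|\hat w-\mathbb E\hat w\|^2\le C\sigma^2,\qquad\operatorname{Var}\int u\cdot\hat w\le CH^d\sigma^2\|u\|^2$$

*for every fixed $u\in L^2$.*

*Proof.* Each batch is a Poisson process, so its restrictions to different cells are independent. At step $l$, the entries of $\hat A_Q,\hat A'_Q,\hat b'_Q$ are unbiased and have bounded means. Their variances are at most $Cn_l^{-1}\int|\chi_Q|^2\le C\tau_l$, where $\tau_l=(T+1-l)^2\tau$. A product of two entries from different batches has variance at most $C(\tau_l+\tau_l^2)$. Averaging over the $J$ cells of a window gives

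$$\theta_l-\theta^\circ=(I-\gamma G)(\theta_{l-1}-\theta^\circ)+E_l .$$

Given the past, $E_l$ is centered, with second moment at most $C(T+1-l)^4\sigma^2(1+|\theta_{l-1}|^2)$.

Let $\rho=1-\gamma c_0\in(0,1)$ and $d_l=\mathbb E|\theta_l-\theta^\circ|^2$. Since $\theta^\circ$ is bounded,

$$d_l\le(\rho^2+CT^4\sigma^2)\,d_{l-1}+C(T+1-l)^4\sigma^2 .$$

As $T^4\sigma^2\to0$, the first factor is eventually at most $\rho$. Also, $\rho^T$ is smaller than any power of $1/n$. Hence

$$d_T\le C\rho^T+C\sigma^2\sum_{i\ge1}i^4\rho^{i-1}\le C\sigma^2,\qquad|\mathbb E\theta_T-\theta^\circ|\le C\rho^T\le C\Delta .$$

With Lemma B.2, this proves the first two claims. For the third, the restrictions of $\hat w$ to different windows are independent. By Cauchy–Schwarz, the window $W$ contributes variance at most $CH^d\sigma^2\int_W|u|^2$. ∎

### B.4 Upper bounds in Theorems 4.2 and 4.3

Using half of the sample changes only the constants.

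*Mechanism.* For $a=1$, (6) gives $\sigma\asymp\Delta$, so $\mathbb E\|\hat w-w\|^2\le C\Delta^2$. Moreover $|\hat\phi-\phi|\le|\hat w-w|$.

*Risk.* For $a=0$, (6) gives $H^d\sigma^2\le C\Delta^2$. By Lemma B.3, the quantity (2) has mean $O(\Delta)$ and variance $O(\Delta^2)$. Finally,

$$\mathbb E\operatorname{Var}(\hat{\mathcal R}\mid\hat w)\le C(1+\mathbb E\|\hat w\|^2)/n\le C/n\le C\Delta^2 .$$

*Test.* For $a=1/2$, (6) gives $H^d\sigma^2\le C\Delta^2$ and $H^d\sigma^4\le C\Delta^4$. Let $Y$ be the statistic in (5), and let $u=\Pi\,\mathbb E\hat w$. Then $\mathbb EY=\|u\|^2$ and $|\|u\|-\mathcal I|\le C\Delta$.

The variable $Y-\mathbb EY$ is the sum of two linear terms and one bilinear term in the centered estimates. Apply Lemma B.3 to each, conditionally on $\hat w'$ for the last. This gives

$$\operatorname{Var}Y\le CH^d\sigma^2(\|u\|^2+\sigma^2)\le C(\Delta^2\|u\|^2+\Delta^4).$$

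If $\mathcal I=0$, then $\|u\|\le C\Delta$. If $\mathcal I\ge D\Delta$ with $D$ large, then $\|u\|\ge D\Delta/2$, so the threshold in (5) is at most $\mathbb EY/2$. By Chebyshev's inequality, both error probabilities are $O(D^{-2})$.

The last two arguments use only Lemma B.3 and the stated bounds on $H^d\sigma^2$ and $H^d\sigma^4$. These also hold for $a=1$, which proves the remark on low smoothness. ∎

## Appendix C. Proofs of the lower bounds

### C.1 A family of models

Choose deterministic vectors $\zeta_Q\in\{e_k-e_K:k<K\}$ as follows. For $j\ge j_*$ and each $V\in\mathcal D_{j-\lfloor\sqrt j\rfloor}$, each of the $K-1$ vectors is assigned to a fraction at least $1/(2K)$ of the cubes $Q\in\mathcal D_j$ inside $V$. This is possible once $2^{d\lfloor\sqrt{j_*}\rfloor}\ge K$.

By Lemma B.1(c), we can fix $\nu>0$ so small that every function

$$\frac{\mathbf 1}K+\nu\sum_Qs_Qh_Q^\alpha\psi_Q\zeta_Q,\qquad s_Q\in\{-1,0,1\}, \tag{7}$$

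is a posterior with entries at least $1/(2K)$ and $C^\alpha$ norm at most 2. If no $s_Q$ is zero, it satisfies A2 with constant $\nu^2/(2K)$.

Set $\kappa_*=\nu^2/(8K)$. By Lemma B.1(a) and the triangle inequality, every posterior within a small fixed $C^\alpha$ distance of such a function satisfies A2 with constant $\kappa_*$.

**Proof of Theorem 4.1 for $\beta\le\alpha$.** Let $\eta^\circ$ be (7) with all $s_Q=1$, and put

$$g=\eta^\circ/2,\qquad w=2\cdot\mathbf 1+2t\,(e_1-\eta_1^\circ\mathbf 1).$$

Then $f=w\cdot g=1$, so the observed law does not depend on $t$. The perturbation of $w$ is $O(t)$ in $C^\alpha$, hence also in $C^\beta$. The posterior $(w_kg_k)_k$ is within $O(t)$ of $\eta^\circ$ in $C^\alpha$. So the model lies in $\mathcal P$ for small $t$. It is MCAR for $t=0$ and MNAR for $t>0$, and the proportion of class 1 is $1/K+t\int\eta_1^\circ(1-\eta_1^\circ)$. ∎

When $\beta>\alpha$, the mechanism can follow only the coarse part of the posterior. Take $\Delta=\Delta_a$, with $h,H,J,\tau,\sigma$ as before. Write $\eta^\circ=\bar\eta+u$, where $u$ collects the terms with $h_Q\le h$, so that $|u|\le Ch^\alpha$. Let $\xi$ be a function equal to a sign $\xi_Q$ on each cell $Q$. Then $\eta^\xi=\bar\eta+\xi u$ is again of the form (7), with no zero coefficient.

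For a window $W$, let $B_W$ be the function $\prod_{i\le d}(4x_i(1-x_i))^m$, rescaled from the unit cube to $W$ and extended by zero. Let $B$ be either the constant 1 or a sum $\sum_W\omega_WB_W$ with all $|\omega_W|\le1$. Then $|B|\le1$, and $\|B\|_{C^s}\le CH^{-s}$ for $s\in\{\alpha,\beta\}$.

Put $t=c_1\Delta$, where $c_1$ is a small constant on which no other constant depends. Define a model by

$$g=\eta^\xi/2,\qquad w=2\cdot\mathbf 1+2tB\,(e_1-\bar\eta_1\mathbf 1),\qquad f=w\cdot g=1+tB\xi u_1 . \tag{8}$$

On each cell, $B$ is a polynomial of degree at most $2dm$. Hence $\int_QBu_1=0$ for every cell $Q$, and $f$ is a density.

We check that this model lies in $\mathcal P$. Recall the product inequality $\|vv'\|_{C^s}\le C(\|v\|_{C^s}\|v'\|_\infty+\|v\|_\infty\|v'\|_{C^s})$ (Hörmander, 1976, Appendix A). With Lemma B.1(c), it gives

$$\|w-2\cdot\mathbf 1\|_{C^\beta}\le Ct(H^{-\beta}+h^{\alpha-\beta})\le Cc_1,\qquad\|w-2\cdot\mathbf 1\|_{C^\alpha}\le CtH^{-\alpha}\to0 .$$

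So $f-1$ and $(w_kg_k/f)_k-\eta^\xi$ tend to zero in $C^\alpha$, uniformly in $B$ and $\xi$. Assumptions A1–A2 follow for small $c_1$ and large $n$.

The weights in (8) do not depend on $\xi$, and $B=0$ gives an MCAR model. Moreover,

$$\mathcal I\ge t\|B\|,\qquad\mathbb P(y=1)=\frac1K+t\int B(1-\bar\eta_1)\eta_1^\xi . \tag{9}$$

### C.2 Distance between mixtures

It suffices to prove the lower bounds for a sample whose size is Poisson with mean $2n$. Indeed, such a sample has at least $n$ points except with probability at most $e^{-n/4}$, and all estimators can be taken bounded.

Let $M_B$ be the law of the data under (8) when the signs $\xi_Q$ are independent and uniform, and let $L_B=dM_B/dM_0$.

**Lemma C.1.** *Let $\Lambda_Q=4nt^2\int_QBB'u_1^2$. There are numbers $0\le p_Q\le\min(1,C/\tau)$, not depending on $B$ or $B'$, such that*

$$\mathbb E_{M_0}[L_BL_{B'}]\le\exp\sum_Q\big(p_Q\Lambda_Q+\Lambda_Q^2/2\big).$$

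*Proof.* Given $\xi$, the labeled and unlabeled points form independent Poisson processes. The labeled process has intensity $n\eta^\xi$, whatever $B$ is. The unlabeled process has intensity $n(1+2tB\xi u_1)$, of total mass $n$. Therefore $L_B$ is the average of

$$\prod_{i:\,r_i=0}(1+2tB\xi u_1)(x_i)$$

over the conditional law of $\xi$ given the labeled data.

Under $M_0$, the unlabeled process has constant intensity $n$ and is independent of the labeled one. For such a process and bounded functions $v,v'$ of integral zero,

$$\mathbb E\prod_i(1+v(x_i))(1+v'(x_i))=\exp\Big(n\int vv'\Big).$$

Hence

$$\mathbb E_{M_0}[L_BL_{B'}]=\mathbb E\exp\sum_Q\xi_Q\xi'_Q\Lambda_Q,$$

where $\xi$ and $\xi'$ are conditionally independent draws given the labeled data. The signs $\xi_Q\xi'_Q$ are independent across cells. Let $p_Q$ be their means. Hoeffding's lemma gives the stated inequality.

It remains to bound $p_Q$. Let $P_\pm$ be the densities of the labeled data in $Q$ given $\xi_Q=\pm1$. Then

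$$p_Q=\int\frac{(P_+-P_-)^2}{2(P_++P_-)}\le\int\big(\sqrt{P_+}-\sqrt{P_-}\big)^2 .$$

For Poisson processes, the right-hand side equals $2(1-e^{-s/2})\le s$, where $s$ is the same squared distance between the intensities. Here

$$s=n\sum_k\int_Q\big(\sqrt{\bar\eta_k+u_k}-\sqrt{\bar\eta_k-u_k}\big)^2\le Cnh^{d+2\alpha}=C/\tau .\qquad∎$$

Set $p=\min(1,C/\tau)$ and $\Lambda=Ct^2/\tau$, with $C\ge1$ large enough that $p_Q\le p$ and $|\Lambda_Q|\le\Lambda$. By (6),

$$Jp\Lambda\le Ct^2/\sigma^2\le Cc_1^2H^{(1-a)d}. \tag{10}$$

We also have $\Lambda\le p$ for small $c_1$. If $p=1$, this follows from (10). Otherwise $\Lambda=t^2p$.

### C.3 Lower bounds in Theorems 4.2 and 4.3

We use the inequality $\mathrm{TV}\le\sqrt{\chi^2}$, and the fact that the two errors of any test between two laws sum to at least $1-\mathrm{TV}$.

*Risk ($a=0$).* There are $H^{-d}J$ cells. Lemma C.1 with $B=B'=1$, together with (10), gives

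$$1+\chi^2(M_1,M_0)\le\exp(2H^{-d}Jp\Lambda)\le e^{Cc_1^2}.$$

So $\mathrm{TV}(M_1,M_0)\le1/2$ for small $c_1$. By (9), $\mathbb P(y=1)$ equals $1/K$ in every component of $M_0$, and is at least $1/K+t/(4K^2)$ in every component of $M_1$. Every estimator of $\mathcal R=1-\mathbb P(y=1)$ therefore has worst-case mean squared error at least $ct^2$.

*Mechanism ($a=1$).* Take $B=\sum_W\omega_WB_W$, with the $\omega_W$ independent and uniform on $\{0,1\}$. The law $M_B$ is a product over windows, and its factor on $W$ depends only on $\omega_W$. The $\chi^2$ divergence between the two versions of this factor is

$$\chi^2(M_{B_W},M_0)\le e^{2Jp\Lambda}-1\le e^{Cc_1^2}-1 .$$

For small $c_1$, any guess of $\omega_W$ is therefore wrong with probability at least $1/4$. The two versions of $\phi$ on $W$ are at squared $L^2$ distance at least $ct^2H^d$. Guessing the version closest to $\tilde\phi$ shows that $\mathbb E\int_W|\tilde\phi-\phi|^2\ge ct^2H^d$. Summing over the $H^{-d}$ windows gives $ct^2$.

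*Test ($a=1/2$).* Take the $\omega_W$ independent and uniform on $\{-1,1\}$, and let $\bar M$ be the average of $M_B$. By (9), every component of $\bar M$ has $\mathcal I\ge ct$.

For two draws $\omega,\omega'$ and a cell $Q\subset W$, we have $\Lambda_Q=\omega_W\omega'_W|\Lambda_Q|$, where $|\Lambda_Q|$ does not depend on the draws. Averaging Lemma C.1 and using $\cosh s\le e^{s^2/2}$ gives

$$1+\chi^2(\bar M,M_0)\le\exp\Big(\tfrac12H^{-d}\big[(Jp\Lambda)^2+J\Lambda^2\big]\Big).$$

We claim that $Jp^2\ge1$. This is clear if $p=1$. Otherwise $Jp^2\ge J/\tau^2\ge1/\sigma^2$, and $\sigma\to0$ by (6) because $\beta>d/4$. Hence $J\Lambda^2\le(Jp\Lambda)^2$, and (10) gives

$$1+\chi^2(\bar M,M_0)\le e^{Cc_1^4}.$$

For small $c_1$ we obtain $\mathrm{TV}(\bar M,M_0)\le\delta/2$. All components of $M_0$ are MCAR, so Theorem 4.3(ii) holds with $D'=cc_1$. ∎
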